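# NEAR-OPTIMAL FALLBACK FOR BLOCKWISE QUANTIZED ATTENTION IN THE MAXIMUM NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When retained information cannot certify a quantized attention output, part of the original cache must be read. We show how to read nearly as little as possible. Each cache block may lie in an arbitrary known compact cell, with no constraints between blocks. Keys and values may be coupled within a cell and shared by several heads. Let $m^*$ be the read cost of the best adaptive randomized procedure, designed for these cells, that returns each output coordinate within $\varepsilon$ and each log-normalizer within $\gamma\le 1/100$. With high probability, one procedure meets all these tolerances up to a factor $1+100\gamma$ and reads $\gamma^{-2}(m^*+1)$ blocks, up to logarithmic factors that do not involve the context length. It uses polylogarithmically many rounds of independent sampling. Its rates solve convex programs, which have polynomial size for explicitly listed cells and for single-head interval bounds. For one coordinate with exact values, diffuse attention, and multiplier range $[1,\kappa]$, the optimal output-only cost is $\Theta(\kappa\mathcal E^2/\varepsilon^2)$ whenever the exact output envelope $\mathcal E$ exceeds a constant multiple of $\varepsilon$. With several coordinates, a single round can lose a factor $\Omega(\kappa/\log\kappa)$.

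## 1 INTRODUCTION

Suppose a decoder keeps a low-precision key–value cache on its accelerator and the original in host memory. A runtime certificate bounds the error of the current attention output, and the bound exceeds the tolerance. The decoder can restore the whole head. It could also inspect a few original entries, use them to choose further entries, and stop when the output is known well enough. How many entries does it need?

Anonymous (2026) studies the situation before any read. That work computes exact envelopes over all configurations compatible with a summary, and identifies when more probability information cannot help. Once an envelope is exact, further progress requires new information. Its cost depends on features outside those summaries: unequal score errors, coupling between keys and values, and heads that share a transfer.

Three obstacles make this cost hard to control. An optimal reader is a randomized decision tree, which may have exponential size. Attention is a ratio, so the importance of an entry depends on the unknown output and normalizer. Finally, different coordinates can be difficult on different caches, and a sample prepared for all of them can be much too large.

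We handle these obstacles for every information class that is a product over blocks, with error measured in the maximum norm. Our contributions are:

- **Near-optimal fallback for arbitrary cells.** One procedure competes with the best adaptive reader of outputs and normalizers for each class. It loses a factor $1+100\gamma$ in tolerance, and $\gamma^{-2}$ times logarithmic factors in reads (Theorem 1). The comparison also holds when cost is measured only on a prescribed family of residuals and correctness is required on the whole class.
- **Two limits on every reader.** A correct procedure must detect sparse changes and must control sampling variance. We extract both requirements from its read probabilities, for all coordinates at once (Lemmas 3 and 4). Meeting them is also sufficient.
- **Explicit costs for interval bounds.** For diffuse scalar attention with exact values, the output envelope and $\kappa$ determine the cost of a sufficiently smaller tolerance. A vector example shows that one round can be polynomially worse than two (Propositions 6 and 7).

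**Related work.** Calver (2026) and Wei et al. (2026) combine runtime certificates with block or head fallback. Gao et al. (2026) reduce fallback through tighter score intervals. Bhandari et al. (2026) optimize a calibrated surrogate for progressive reads. Sampling-based guarantees appear in Desai et al. (2025), Jha et al. (2026), and Li (2026); the last also proves a read lower bound on a constructed family of caches. To our knowledge, none of these compares with the best adaptive reader on every information class.

Dagum et al. (2000) give an optimal stopping rule for one mean. Aronow & Lopatto (2026) solve minimax unbiased estimation of one bounded population total. Heinrich (2024) shows that adaptivity can help polynomially when several means are estimated, and Proposition 7 follows his idea.

Our detection argument is a form of randomized certificate complexity (Aaronson, 2008). Sensitivity and change of measure are classical sources of sampling lower bounds (Bar-Yossef et al., 2001). We also borrow estimator design by convex duality (Juditsky & Nemirovski, 2009) and the device of serving half the remaining tasks in each round (Blum et al., 2017). The main new step is Lemma 4, which obtains a variance bound from a reader that estimates only ratios, without assuming convex cells or a concentrated output.

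## 2 PROBLEM SETUP AND READ COST

A *block* is what one read reveals, such as a token or a page. Block $i\in[n]$ has an original state $x_i$. Codes and metadata confine it to a known nonempty compact *cell* $C_i$ in a Euclidean space. The information class is $\mathcal C=\prod_iC_i$. For the current queries, we need the $D$ numbers

$$O_j(x)=\frac{N_j(x)}{Z_j(x)},\qquad N_j(x)=\sum_i v_{ij}(x_i),\qquad Z_j(x)=\sum_i w_{ij}(x_i)>0, \tag{1}$$

where $v_{ij}$ and $w_{ij}\ge0$ are known continuous functions.

For $q$ heads sharing single-token blocks, take $x_i=(K_i,V_i)$ and $D=qd$. Coordinate $c$ of the head with query $\mathbf u$ has $w_{ij}=\exp(\mathbf u^\top K_i/\sqrt d)$ and $v_{ij}=w_{ij}V_{ic}$. Any linear readout of a head may replace a coordinate. The *interval model* has one head, with an interval for each weight $w_i$ and each value coordinate $V_{ic}$.

Write $\operatorname{osc}$ for maximum minus minimum, and put

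$$\kappa=\max_j\frac{\max_{\mathcal C}Z_j}{\min_{\mathcal C}Z_j},\qquad R=\tfrac12\max_j\operatorname{osc}_{\mathcal C}O_j. \tag{2}$$

Score errors bounded by $\Delta$ give $\kappa\le e^{2\Delta}$. The radius $R$ is the best error bound available with no reads. Throughout, $C$ and $c$ in estimates denote positive absolute constants.

**Valid procedures.** A procedure may use randomness, choose each read from earlier answers, and perform unlimited computation. It is *valid* if, for every $x\in\mathcal C$ and each $j$ separately, with probability at least $2/3$ it returns

$$|\widehat O_j-O_j(x)|\le\varepsilon,\qquad |\ln\widehat Z_j-\ln Z_j(x)|\le\gamma. \tag{3}$$

The log-normalizer is the quantity used to merge partial attention results. Corollary 2 treats competitors that do not return it.

**Where cost is measured.** Actual residuals are often far below their certified bounds, so we let cost and correctness refer to different sets. A *profile* $\mathcal M$ is a nonempty, weakly closed, convex set of tuples $\mu=(\mu_1,\dots,\mu_n)$, where $\mu_i$ is a law on $C_i$. We identify a tuple with its product law. An input *lies in the profile* if its tuple of point masses does. Define

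$$m^*=\inf_{\text{valid procedures}}\ \sup_{\mu\in\mathcal M}\ \mathbb E_{x\sim\mu}[\text{number of reads}]. \tag{4}$$

The *full profile* contains all tuples and gives the worst-case cost on $\mathcal C$. Smaller profiles can restrict blocks to subcells or bound the expected residual energy. A profile may even contain only the reconstructed cache; then $m^*$ is the cost of certifying an output whose actual error is zero. Validity always refers to all of $\mathcal C$.

## 3 A NEAR-OPTIMAL FALLBACK THEOREM

For $\varepsilon>0$, $0<\gamma\le1/100$, and $0<\delta<1$, set

$$T=\Big\lceil\log_2\frac\kappa\gamma\Big\rceil+\Big\lceil\log_2\Big(1+\frac R\varepsilon\Big)\Big\rceil+2,\qquad B=T(2+\log_2D),\qquad \Lambda=\frac{100}{\gamma^2}\ln\frac{8DB}{\delta}. \tag{5}$$

**Theorem 1 (Near-optimal fallback).** *For every class $\mathcal C$ and profile $\mathcal M$, the procedure of Section 5 uses at most $B$ rounds. Each round reads blocks independently, with probabilities fixed at its start. The procedure either declines or returns $(\widehat O,\widehat Z)$.*

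*(a) For every $x\in\mathcal C$, with probability at least $1-\delta$, it declines or satisfies*

$$\max_j|\widehat O_j-O_j(x)|\le(1+100\gamma)\varepsilon,\qquad \max_j\Big|\ln\frac{\widehat Z_j}{Z_j(x)}\Big|\le(1+100\gamma)\gamma. \tag{6}$$

*(b) For every $x$ in the profile, with probability at least $1-\delta$, it returns an answer satisfying (6) after at most $CB\Lambda(m^*+1)$ reads.*

*(c) Its rates solve convex programs. These are linear or second-order cone programs of polynomial size if the cells are explicitly listed finite sets and $\mathcal M$ is given by linear inequalities. The same holds in the interval model with the full profile.*

For the full profile, part (b) covers every input. With a smaller profile, a decline can be followed by a run with a larger one. The coins are fresh on each run, so the guarantee holds conditionally on any decoding history.

Even when computation is free, the theorem says that arbitrary sequential reading can be replaced by a few rounds of independent sampling. The score bound enters the overhead only through $\log\kappa\le2\Delta$.

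**Corollary 2 (Output-only competitors).** *Define $m_{\rm out}$ by (4), omitting the normalizer requirement from (3). If there are $q$ distinct normalizers, then*

$$m^*\le C\big(m_{\rm out}+q(\kappa-1)/\gamma^2\big). \tag{7}$$

Thus Theorem 1 also competes with output-only procedures, up to this additive term. Appendix B proves both results.

## 4 INFORMATION LIMITS FOR ADAPTIVE READS

The procedure repeatedly shrinks intervals around the unknown quantities. Each step is a *local problem*: estimate $G_j(x)$ for all $j\le D$, where

$$G_j(z)=\sum_i g_{ij}(z_i),\qquad W_j(z)=\sum_i\omega_{ij}(z_i)>0$$

have known continuous summands, $\omega_{ij}\ge0$, and the actual input satisfies

$$|G_j(x)|\le8,\qquad \tfrac12\le W_j(x)\le1. \tag{8}$$

Put $\beta=10^{-6}$. A *reference of cost $m$* is a procedure with two properties. For every $z\in\mathcal C$ and each $j$, with probability at least $1-\beta$, it estimates $G_j(z)/W_j(z)$ within $1$ and $\ln W_j(z)$ within $\gamma$. Under each $\mu\in\mathcal M$, it makes at most $m$ reads in expectation.

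In both lemmas below, assume that (8) holds, that $x$ lies in the profile, and that a reference of cost $m$ exists. The reference is used only in the analysis.

**Detecting sparse changes.** Let $r_{ij}=\frac12\operatorname{osc}g_{ij}$ and $\theta=1+50\gamma$. Define

$$H_0=\{i:\ r_{ij}>2\text{ or }\operatorname{osc}\omega_{ij}>5\gamma\text{ for some }j\}.$$

Choose rates $\sigma_i\ge0$ by the linear program

$$\min\sum_{i\notin H_0}\sigma_i\quad\text{subject to}\quad\sum_{i\notin H_0}(r_{ij}-\sigma_i)_+\le\theta\quad\text{for all }j. \tag{9}$$

Set $H=H_0\cup\{i:\sigma_i>1\}$ and $P=\{i\notin H:\sigma_i>0\}$.

**Lemma 3 (Detection limit).** *The value of (9) is at most $8m$, and $|H|\le10m$.*

A set of blocks that the reference usually misses cannot move any answer by much. This makes eight times its read probabilities feasible in (9). Appendix A.1 gives the proof.

We read $H$ and split every other contribution into a sampled part and a bounded part. Let $c_{ij}$ be the midpoint of the range of $g_{ij}$, and put

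$$f_{ij}=\min\{1,\sigma_i/r_{ij}\}\,(g_{ij}-c_{ij}),$$

with $f_{ij}=0$ when $r_{ij}=0$. Then $|f_{ij}|\le\sigma_i$, and (9) gives

$$\Big|G_j(x)-\sum_{i\in H}g_{ij}(x_i)-\sum_{i\notin H}c_{ij}-F_j\Big|\le\theta,\qquad F_j=\sum_{i\in P}f_{ij}(x_i). \tag{10}$$

It remains to estimate $F_j$ within $\gamma$.

**Controlling variance.** The laws compatible with the available information form the compact convex set

$$\mathcal K=\Big\{\mu\in\mathcal M:\ \mu_i(\{x_i\})=1\ (i\in H),\quad |\mathbb E_\mu G_j|\le8,\quad \tfrac12\le\mathbb E_\mu W_j\le1\ (j\le D)\Big\}. \tag{11}$$

It contains the point mass at $x$.

**Lemma 4 (Variance limit).** *For every $\mu\in\mathcal K$, there are rates $\pi_i\in[\sigma_i,1]$, $i\in P$, such that*

$$\sum_{i\in P}\pi_i\le Cm,\qquad \sum_{i\in P:\,\pi_i<1}\frac{\operatorname{Var}_{\mu_i}f_{ij}}{\pi_i}\le1\quad\text{for all }j. \tag{12}$$

If a variance sum were large, a slight tilt of $\mu$ would move $G_j$ while barely changing the reference's transcript. This alone is no contradiction. An answer $u$ controls $G_j-uW_j$, and $u$ may be large, so a change in $W_j$ could cancel the tilt.

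We therefore run the reference on two independent inputs. With constant probability, some convex combination of its two answers is bounded. The same combination of the two guarantees controls $G_j$ on the blocks that neither run read. Appendix A.2 completes this argument.

## 5 FROM INFORMATION LIMITS TO A CERTIFIED PROCEDURE

The rates in Lemma 4 depend on $\mu$, and Proposition 7 shows that one set of rates need not serve all inputs and coordinates. We instead control the average variance over an active set $\mathcal A\subseteq[D]$.

**The sampling program.** For $i\in P$ and $j\in\mathcal A$, introduce variables $\pi_i\in[\sigma_i,1]$ and $|h_{ij}|\le(1-\pi_i)\sigma_i$. Define

$$Q_j(z)=\sum_{i\in P}\frac{\big((1-\pi_i)f_{ij}(z_i)-h_{ij}\big)^2}{\pi_i}.$$

This is jointly convex in $(\pi,h)$. Solve

$$\min\sum_{i\in P}\pi_i\quad\text{subject to}\quad\max_{\mu\in\mathcal K}\ \frac1{|\mathcal A|}\sum_{j\in\mathcal A}\mathbb E_\mu Q_j\le1. \tag{13}$$

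The choice $\pi=1$, $h=0$ is always feasible.

To estimate a sum $\sum_i a_i$ from predictions $\bar a_i$ and read probabilities $s_i$, we use the difference form of the Horvitz & Thompson (1952) estimator:

$$\sum_i\Big(\bar a_i+\mathbf 1\{i\text{ is sampled}\}\,\frac{a_i-\bar a_i}{s_i}\Big). \tag{14}$$

**One local call.**

1. Solve (9), read $H$, and form $\mathcal K$. Decline if $\mathcal K$ is empty. Set $\mathcal A=[D]$.
2. Solve (13). Sample each $i\in P$ independently with probability $s_i=\min\{1,\Lambda\pi_i\}$.
3. For $j\in\mathcal A$, apply (14) to estimate $Q_j(x)$ with zero predictions. Estimate $F_j$ with predictions $h_{ij}/(1-\pi_i)$, taken to be zero if $\pi_i=1$.
4. Retire each $j$ with $\widehat Q_j\le4$, and record $\widehat G_j=\sum_{i\in H}g_{ij}(x_i)+\sum_{i\notin H}c_{ij}+\widehat F_j$.
5. Decline if fewer than half of $\mathcal A$ retired. Otherwise return to step 2 until $\mathcal A$ is empty.

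**Proposition 5 (Local guarantee).** *A call uses at most $2+\log_2D$ rounds. Outside an event of probability $\delta/T$, both of the following hold.*

- *Every recorded estimate satisfies $|\widehat G_j-G_j(x)|\le1+51\gamma$.*
- *If (8) holds, $x$ lies in the profile, and a reference of cost $m\ge1$ exists, then the call does not decline and reads at most $C\Lambda m$ blocks per round.*

Step 4 checks the variance on the actual input. An incorrect profile can therefore cause a decline, but it does not affect soundness.

**Normalizers.** Maintain an interval for each $Z_j$, initially its full range, with upper endpoint $b_j$ and length $\ell_j$. Make $\lceil\log_2(\kappa/\gamma)\rceil+1$ calls with

$$\tau_j=\max\{\gamma b_j,\ell_j/8\},\qquad G_j=\frac{Z_j-b_j}{\tau_j},\qquad W_j=\frac{Z_j+b_j}{2b_j}. \tag{15}$$

Constant terms are assigned to the first block. After each call, set $\widehat Z_j=b_j+\tau_j\widehat G_j$ and intersect the interval with $\widehat Z_j\pm(1+51\gamma)\tau_j$.

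**Outputs.** Fix the final $b_j$. Maintain an interval for each $O_j$, initially its full range, with midpoint $y_j$ and length $\ell_j$. Make $\lceil\log_2(1+R/\varepsilon)\rceil+1$ calls with

$$\tau_j=\max\{\varepsilon,\ell_j/8\},\qquad G_j=\frac{N_j-y_jZ_j}{\tau_jb_j},\qquad W_j=\frac{Z_j}{b_j}. \tag{16}$$

After each call, set $\widehat O_j=y_j+\tau_j\widehat G_j$ and intersect the interval with $\widehat O_j\pm(1+83\gamma)\tau_j$. Return the last estimates from both stages. Decline if any call declines or any interval becomes empty.

## 6 READ COSTS IN THE INTERVAL MODEL

Both results in this section use the full profile. Appendix C contains their proofs.

**The envelope determines the scalar cost.** Take the multiplier model of Anonymous (2026) with one coordinate and exact values $Y_i$, centered so that $\sum_ip_iY_i=0$. Its envelope for the fixed cache is

$$\mathcal E=\max_{x\in[1,\kappa]^n}\frac{|\sum_ip_ix_iY_i|}{\sum_ip_ix_i}.$$

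**Proposition 6 (Scalar read cost).** *For every $\varepsilon>0$, $m_{\rm out}\le C\kappa\mathcal E^2/\varepsilon^2$. Conversely, $m_{\rm out}\ge c\kappa\mathcal E^2/\varepsilon^2$ if $\mathcal E\ge C\varepsilon$ and*

$$(\kappa-1)p_i(|Y_i|+\mathcal E)\le\varepsilon^2/\mathcal E\quad\text{for all }i. \tag{17}$$

Condition (17) says that no token has much influence. It holds after splitting tokens into sufficiently many copies. The joint moment envelope of Anonymous (2026) bounds $\mathcal E$, so it also bounds the number of reads needed after a rejection.

**Several coordinates can require several rounds.**

**Proposition 7 (One round is insufficient).** *For every integer $k\ge100$, there is an interval instance with exact values, $d=k^2$, $\kappa=k+1$, $\varepsilon=1/k$, and $\gamma=1/100$ with the following properties. A valid two-round procedure makes $O(k^3\log k)$ reads. Every valid procedure that chooses its read set in advance makes $\Omega(k^4)$ reads in expectation.*

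## 7 DISCUSSION AND CONCLUSION

An output envelope describes what retained information can certify on its own. Past that point, the read cost has two sources: detecting changes that few blocks could cause, and averaging changes spread over many blocks. Every valid procedure pays for both. A few rounds of independent sampling pay little more, whatever the shape of the cells.

**Scope and limitations.** Soundness is probabilistic and assumes exact arithmetic. Optimality concerns a product class and a profile, with unit-cost reads of whole blocks. Metadata linking different blocks, or reads of individual bit planes, could lower the cost further. Error is measured over finitely many readouts, and we make no claim for the Euclidean norm. Listing a physical cell may take space exponential in $d$. The constant in Lemma 4 is very large, and solving the programs may cost more than the transfers they save. We report no implementation or speedup.

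## A COMPLETE PROOFS OF THE INFORMATION LIMITS

We use three standard facts.

**Adaptive transcripts.** A transcript consists of a procedure's coins and the blocks it reads. Under a product law, the unread blocks retain their independent laws conditionally on the transcript. For product laws $\mu,\nu$, the chain rule gives

$$\mathrm{KL}(\text{transcript under }\mu\,\|\,\text{transcript under }\nu)=\sum_i\Pr_\mu(i\text{ is read})\,\mathrm{KL}(\mu_i\|\nu_i). \tag{18}$$

**Small deviations.** Feige (2006) proves that a sum $X$ of independent nonnegative variables, each with mean at most one, satisfies $\Pr(X<\mathbb EX+1)\ge1/13$. Now let $X=\sum_iX_i$ have independent summands with $|X_i-\mathbb EX_i|\le4$. Applying his result to $1\pm(X_i-\mathbb EX_i)/4$ gives

$$\Pr(X\le\mathbb EX+4)\ge\tfrac1{13},\qquad \Pr(X\ge\mathbb EX-4)\ge\tfrac1{13}. \tag{19}$$

In particular, $\Pr(|X-a|\le t)>12/13$ implies $|\mathbb EX-a|\le t+4$.

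**Lower tails.** For independent $X_i\ge0$, the inequality $e^{-s}\le1-s+s^2/2$ for $s\ge0$ gives

$$\Pr\Big(\sum_i(X_i-\mathbb EX_i)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_i\mathbb EX_i^2}\Big). \tag{20}$$

### A.1 Detection

*Proof of Lemma 3.* Let $\rho_i$ be the probability that the reference reads $i$ on input $x$. Then $\sum_i\rho_i\le m$. We first show that, for every set $J$ and every $j$,

$$\sum_{i\in J}\rho_i\le\tfrac12\quad\Longrightarrow\quad\sum_{i\in J}r_{ij}\le\theta\quad\text{and}\quad\sum_{i\in J}\operatorname{osc}\omega_{ij}\le5\gamma. \tag{21}$$

Suppress $j$ and write $U=G/W$. Let $z,z'\in\mathcal C$ agree with $x$ outside $J$. Run the reference on $x,z,z'$ with the same coins. With probability at least $1/2-3\beta>0$, it avoids $J$ and is correct on all three inputs. Its three answers then coincide.

By (8), $|U(x)|\le16$. Consequently,

$$|U(z)-U(z')|\le2,\qquad |U(z')|\le18,\qquad W(z),W(z')\in[e^{-2\gamma}W(x),\,e^{2\gamma}W(x)].$$

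Since $W(x)\le1$, we obtain $|W(z)-W(z')|\le5\gamma$ and

$$G(z)-G(z')=W(z)\big(U(z)-U(z')\big)+U(z')\big(W(z)-W(z')\big)\le2e^{2\gamma}+90\gamma\le2\theta.$$

Maximizing each difference block by block proves (21).

Applied to singletons, (21) shows that every $i\in H_0$ has $\rho_i>1/2$. Hence $|H_0|\le2m$.

Next fix $j$ and let $J=\{i\notin H_0:r_{ij}>8\rho_i\}$. Suppose that $\sum_Jr_{ij}>\theta$. Each term is at most $2$, so some $J'\subseteq J$ satisfies $\theta<\sum_{J'}r_{ij}\le\theta+2<4$. Then $\sum_{J'}\rho_i<1/2$, contradicting (21).

Thus $8\rho$ is feasible in (9), and the optimum is at most $8m$. At most $8m$ optimal rates exceed one, so $|H|\le10m$. □

### A.2 Variance

*Proof of Lemma 4.* Now let $\rho_i$ be the reference's read probability under $\mu$. Put

$$\alpha_i=\sigma_i+\rho_i/\beta,\qquad L=\{i\in P:\alpha_i<1\},\qquad V_j=\sum_{i\in L}\frac{\operatorname{Var}_{\mu_i}f_{ij}}{\alpha_i}.$$

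Lemma 3 gives $\sum_{i\in P}\alpha_i\le(8+1/\beta)m$. We prove that $V_j\le V_0:=10^6/\beta^4$ for every $j$. The rates $\pi_i=\min\{1,V_0\alpha_i\}$ then satisfy (12). Fix $j$, suppress it, and assume $V>1$.

**The tilt.** Let $\lambda=\beta/\sqrt V$. Define $\nu_i=\mu_i$ outside $L$, and

$$\frac{d\nu_i}{d\mu_i}=1+\lambda\,\frac{f_i-\mathbb E_{\mu_i}f_i}{\alpha_i}\qquad(i\in L).$$

Since $|f_i|\le\sigma_i\le\alpha_i$, these densities lie in $[1/2,3/2]$. Use $-\ln(1+t)\le-t+t^2$ for $t\ge-1/2$, and recall that $f_i$ is $g_i-c_i$ times a number in $[0,1]$. For $i\in L$, this gives

$$\mathrm{KL}(\mu_i\|\nu_i)\le\frac{\lambda^2\operatorname{Var}_{\mu_i}f_i}{\alpha_i^2},\qquad \mathbb E_{\nu_i}g_i-\mathbb E_{\mu_i}g_i\ge\frac{\lambda\operatorname{Var}_{\mu_i}f_i}{\alpha_i}. \tag{22}$$

The law $\nu$ need not belong to $\mathcal M$. We use only the correctness of the reference under it.

**Two runs.** Draw independent inputs $z^1,z^2$, both from $\mu$ or both from $\nu$. Run the reference independently on them, obtaining ratio estimates $u_1,u_2$. Let $S$ be the union of the two read sets, and reveal both inputs on all of $S$. This experiment is an adaptive procedure on $2n$ independent blocks. Denote its transcript by $\mathcal T$.

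For $i\in L$, we have $\Pr_\mu(i\in S)\le2\rho_i\le2\beta\alpha_i$. By (18) and (22), the two laws of $\mathcal T$ have divergence at most $4\beta\lambda^2V=4\beta^3$. Pinsker's inequality bounds their total variation distance by $\beta$.

We now find one transcript with three properties.

*(i) Both runs are conditionally accurate under both laws.* Let $E_k$ be the event

$$|u_k-G(z^k)/W(z^k)|\le1,\qquad W(z^k)\le1/\beta.$$

The summands of $W$ are nonnegative, so $\mathbb E_\mu W\le1$ and $\mathbb E_\nu W\le3/2$. Thus $E_k$ fails with probability at most $3\beta$ under either law.

We require $\Pr(E_k^c\mid\mathcal T)\le1/30$ for both $k$ and both laws. By Markov's inequality and the total variation bound, this requirement fails with $\mu$-probability at most $4\cdot90\beta+\beta=361\beta$.

*(ii) The unread mean moves.* Each $i\in L$ belongs to $S$ with $\mu$-probability at most $2\beta$. By Markov's inequality, except with probability $4\beta$, the blocks of $L\setminus S$ carry at least half of $V$. Writing $G^\circ=\sum_{i\notin S}g_i$, we then obtain from (22)

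$$\mathbb E_\nu G^\circ-\mathbb E_\mu G^\circ\ge\lambda V/2=\beta\sqrt V/2. \tag{23}$$

*(iii) The answers satisfy $u_1\le241$ and $u_2\ge-241$.* Under $\mu$, the blocks of $H$ are deterministic, and every other $g_i$ has oscillation at most $4$. Since $|\mathbb E_\mu G|\le8$, (19) shows that each of the events $G\le12$ and $G\ge-12$ has probability at least $1/13$.

For $i\notin H$, put $X_i=\omega_i-\min\omega_i\in[0,5\gamma]$. Then $\sum_i\mathbb EX_i^2\le5\gamma\,\mathbb E_\mu W$. Apply (20) with $t=0.9\,\mathbb E_\mu W$. Since $\mathbb E_\mu W\ge1/2$,

$$\Pr_\mu(W<1/20)\le\exp(-0.081\,\mathbb E_\mu W/\gamma)<0.018.$$

Each of $u_1\le241$ and $u_2\ge-241$ therefore has probability at least $1/13-0.018-\beta>1/20$. By independence, both hold with probability greater than $1/400$.

Because $365\beta<1/400$, some transcript has all three properties. Fix it.

**Removing the denominator.** Put $W^\circ=\sum_{i\notin S}\omega_i$. With the transcript fixed, $E_k$ is a set of completions of the blocks outside $S$. Every completion in this set satisfies

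$$|G^\circ-u_kW^\circ-a_k|\le1/\beta,\qquad 0\le W^\circ\le1/\beta, \tag{24}$$

where $a_k=\sum_{i\in S}\big(u_k\omega_i(z_i^k)-g_i(z_i^k)\big)$ is fixed.

The two runs have the same unread set and the same law on it. By (i), a single random completion satisfies (24) for both $k$ with probability at least $14/15$, under $\mu$ and under $\nu$.

By (iii), the segment between $u_1$ and $u_2$ meets $[-241,241]$. Take a convex combination in that interval, and let $a$ be the same combination of $a_1,a_2$. Then (24) yields $|G^\circ-a|\le242/\beta$ with probability at least $14/15>12/13$ under both laws.

By (19), both means of $G^\circ$ lie within $242/\beta+4$ of $a$. Comparing with (23) gives $\beta\sqrt V/2\le500/\beta$. Hence $V\le V_0$. □

## B COMPLETE ANALYSIS OF THE PROCEDURE

### B.1 One local call

*Proof of Proposition 5.* One round reads $H$. Each later round ends the call or at least halves $\mathcal A$. This proves the round bound.

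Condition on everything before a sampling round, and write $Q_j=Q_j(x)$. Only blocks with $\pi_i<1/\Lambda\le1/2$ contribute sampling error. We use Bernstein's inequality: a centered independent sum with variance at most $v$ and terms bounded by $b$ exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2v+2bt/3))$.

Each summand of $Q_j$ lies in $[0,4\pi_i]$, since $4\sigma_i^2/\pi_i\le4\pi_i$. Thus $\widehat Q_j-Q_j$ has terms bounded by $4/\Lambda$ and variance at most $4Q_j/\Lambda$. It follows that

$$\Pr\big(|\widehat Q_j-Q_j|>Q_j/2+1\big)\le2e^{-\Lambda/19}. \tag{25}$$

The predictions for $F_j$ have magnitude at most $\sigma_i$. Hence $\widehat F_j-F_j$ has terms bounded by $2/\Lambda$. Since $(1-\pi_i)^2\ge1/4$ on the random terms, its variance is at most $4Q_j/\Lambda$. Whenever $Q_j\le10$,

$$\Pr\big(|\widehat F_j-F_j|>\gamma\big)\le2e^{-\gamma^2\Lambda/82}. \tag{26}$$

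A Chernoff bound shows that the sample exceeds $2\Lambda(1+\sum_i\pi_i)$ blocks with probability at most $e^{-\Lambda/3}$. By (5), these exceptional events have total probability at most $\delta/B$ in one round, and at most $\delta/T$ in the call. Assume that none occurs.

If $j$ retires, then $\widehat Q_j\le4$ and (25) imply $Q_j\le10$. Equations (26) and (10) give error at most $\theta+\gamma=1+51\gamma$. This argument uses neither the profile nor a reference.

Now assume the hypotheses of the second claim. Restrict the variables of (13) to $\sum_i\pi_i\le Cm$, with the constant of Lemma 4. For each $\mu\in\mathcal K$, choose the rates from that lemma and set $h_{ij}=(1-\pi_i)\mathbb E_{\mu_i}f_{ij}$. This is an admissible choice, and $\mathbb E_\mu Q_j\le1$ for every $j\in\mathcal A$.

The average in (13) is continuous, convex in $(\pi,h)$, and affine in the tuple $\mu$. Both domains are compact and convex. The minimax theorem (Sion, 1958) therefore supplies one choice with average at most one for all $\mu\in\mathcal K$. Hence (13) has value at most $Cm$.

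The point mass at $x$ belongs to $\mathcal K$, so at least half of the active coordinates have $Q_j\le2$. By (25), they all retire. The call does not decline. Lemma 3 and the sample-size bound give the stated cost. □

### B.2 The full procedure

*Proof of Theorem 1.* There are $T$ calls and at most $B$ rounds. Apply Proposition 5 conditionally on the history before each call. With probability at least $1-\delta$, none of its exceptional events occurs. Work on this event, and consider the calls made before any decline.

**Normalizer stage.** If the current interval contains $Z_j(x)$, then (15) satisfies (8). Proposition 5 shows that the next interval also contains $Z_j(x)$.

While $\ell_j>8\gamma b_j$, the new length is at most $2(1.51)\ell_j/8<\ell_j/2$. Once $\ell_j\le8\gamma b_j$, that inequality persists in every subinterval. The initial length is at most $\max Z_j$, and always $b_j\ge\min Z_j$. The inequality therefore holds before the last call of this stage.

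From then on,

$$(1-8\gamma)b_j\le Z_j(x)\le b_j. \tag{27}$$

The last call has $\tau_j=\gamma b_j$. Its relative error is at most

$$\frac{\gamma(1+51\gamma)}{1-8\gamma}\le\gamma(1+65\gamma).$$

Its logarithmic error is therefore at most $\gamma(1+68\gamma)$.

**Output stage.** Suppose the current interval contains $O_j(x)$. In (16), $G_j/W_j=(O_j-y_j)/\tau_j$ has magnitude at most $4$ at $x$. By (27), condition (8) holds, and

$$|G_j(x)-G_j(x)/W_j(x)|\le32\gamma.$$

Thus $|\widehat O_j-O_j(x)|\le(1+83\gamma)\tau_j$, and the next interval contains $O_j(x)$.

While $\ell_j>8\varepsilon$, the new length is at most $2(1.83)\ell_j/8<\ell_j/2$. The initial length is at most $2R$, so the last call has $\tau_j=\varepsilon$. This proves (a).

**Comparison with the optimum.** Choose a valid procedure of cost at most $m^*+1$. Coordinatewise medians of a constant number of independent runs reduce its failure probability for each $j$ to $\beta$. The resulting cost is at most $m=C(m^*+1)$.

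This procedure is a reference for every call. For (16), the claim follows from $\tau_j\ge\varepsilon$. For (15), write

$$\frac{G_j}{W_j}=\frac{2b_j}{\tau_j}\tanh\Big(\frac12\ln\frac{Z_j}{b_j}\Big).$$

As a function of $\ln Z_j$, this has Lipschitz constant $b_j/\tau_j\le1/\gamma$, while $\ln W_j$ has Lipschitz constant at most one. Both bounds hold on all of $\mathcal C$. Proposition 5 now proves (b).

**Program size.** Program (9) has size $O(nD)$. For listed cells and a polyhedral profile, the maximum in (13) is a linear program in the nonnegative masses $\mu_i(\{z_i\})$. Its objective coefficients are sums of squares of affine functions of $(\pi,h)$, divided by $\pi_i$. Replacing this maximum by its dual gives a second-order cone program of polynomial size.

In the interval model with the full profile, round each coordinate of each block outside $H$ independently to an endpoint, preserving its conditional mean. This preserves the conditional means of $w_i$ and $w_iV_{ic}$. It therefore preserves (11), and by Jensen's inequality it cannot decrease $\mathbb EQ_j$.

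Only the laws of the pairs $(w_i,V_{ic})$ now matter, and each has four atoms. Pair laws with a common $w_i$ marginal extend to a joint law by conditional independence. The inner linear program thus needs $O(nd)$ variables. This proves (c). □

### B.3 Output-only competitors

*Proof of Corollary 2.* Amplify an output-only procedure to success probability $0.9$ for each coordinate. Independently sample block $i$ with probability

$$\min\Big\{1,\ \frac{40}{\gamma^2}\max_j\frac{\operatorname{osc}w_{ij}}{\min Z_j}\Big\}.$$

Because $\mathcal C$ is a product, $\sum_i\operatorname{osc}w_{ij}=\operatorname{osc}Z_j$. These probabilities therefore sum to at most $40q(\kappa-1)/\gamma^2$.

Estimate $Z_j$ by (14), with predictions $\min w_{ij}$. The variance is at most

$$\frac{\gamma^2\min Z_j}{40}\sum_i\big(w_{ij}(x_i)-\min w_{ij}\big)\le\frac{\gamma^2Z_j(x)^2}{40}.$$

With probability at least $0.9$, the relative error is at most $\gamma/2$, so the logarithmic error is at most $\gamma$. The combined procedure is valid. □

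## C PROOFS FOR THE INTERVAL MODEL

### C.1 Scalar read cost

*Proof of Proposition 6.* Put $a_i=(\kappa-1)p_i$ and write $w_i=p_i+a_it_i$ with $t\in[0,1]^n$. Then $N=\sum_ia_it_iY_i$ and $Z=1+\sum_ia_it_i$.

**Upper bound.** If $\varepsilon\ge\mathcal E$, return zero. Otherwise, setting $t_i=0$ on the negative values, and separately on the positive values, shows that

$$\sum_ia_it_i|Y_i|\le2\mathcal EZ. \tag{28}$$

Sample $i$ with probability $\min\{1,Ca_i(|Y_i|+\mathcal E)\mathcal E/\varepsilon^2\}$. By (28) at $t=\mathbf 1$, the expected cost is at most $3C\kappa\mathcal E^2/\varepsilon^2$.

Use (14), predicting $t=0$. By (28), both $\widehat N$ and $\mathcal E\widehat Z$ have variance at most $2\varepsilon^2Z/C$. For large $C$, both errors are at most $\varepsilon Z/4$ with probability at least $2/3$. In that case $\widehat Z\ge3Z/4$ and $|\widehat N/\widehat Z-O|\le\varepsilon$.

**Lower bound.** Fix $\gamma=1/100$. Corollary 2 and amplification give a procedure of cost $m\le C(m_{\rm out}+\kappa)$ that satisfies (3) with probability $1-\beta$.

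Let $t^\dagger$ attain $\mathcal E$, and put $t^*=t^\dagger/Z(t^\dagger)$. Then $|N(t^*)|=\mathcal E$ and $\sum_ia_it_i^*\le1$. Consider

$$t^0=\frac{\mathbf 1}{4\kappa},\qquad t^1=t^0+\frac{t^*}{2}.$$

Both inputs have entries in $[1/(4\kappa),3/4]$ and normalizers in $[1,2]$. Their outputs satisfy $y_0=0$ and $\mathcal E/4\le|y_1|\le\mathcal E$.

For $S(y)=\sum_ia_i|Y_i-y|$, we have $S(0)\ge\mathcal E$ and $S(0)+S(y_1)\ge(\kappa-1)\mathcal E/4$. One of the two inputs, say $t$ with output $y$, therefore has $S(y)\ge\kappa\mathcal E/9$.

At that input, $G=(N-yZ)/(2\varepsilon)$ and $W=Z/2$ form a local problem with a reference of cost $m$. Its half-ranges are $r_i=a_i|Y_i-y|/(4\varepsilon)$. They satisfy $\sum_ir_i\ge\kappa\mathcal E/(36\varepsilon)$ and, by (17), $r_i\le\varepsilon/\mathcal E$.

Let $\mu$ fix the blocks of $H$ and make every other coordinate Bernoulli with mean $t_i$. Then $\mu\in\mathcal K$, and $\operatorname{Var}f_i\ge\min\{r_i,\sigma_i\}^2/(4\kappa)$ for $i\in P$. Lemma 4 and Cauchy–Schwarz give

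$$\sum_{i\in P:\,\pi_i<1}\min\{r_i,\sigma_i\}\le C\sqrt{\kappa m}.$$

At most $Cm$ blocks belong to $H$ or have $\pi_i=1$. Together with (9), this yields

$$\frac{\kappa\mathcal E}{36\varepsilon}\le\theta+C\sqrt{\kappa m}+\frac{Cm\varepsilon}{\mathcal E}.$$

When $\mathcal E/\varepsilon$ exceeds a sufficiently large constant, it follows that $m\ge c\kappa\mathcal E^2/\varepsilon^2$. Increasing that constant absorbs the additive $\kappa$ in $m\le C(m_{\rm out}+\kappa)$. □

### C.2 The advantage of a second round

*Proof of Proposition 7.* Take $k^2$ groups of $M\ge k^4$ tokens. A token in group $j$ has value $ke_j$ and weight $(1+kt_i)/(k^2M)$, where $t_i\in[0,1]$. Let $\bar t_j$ be the group mean and put $s_j=1/k+\bar t_j$. Then

$$Z=\frac1k\sum_js_j\ge1,\qquad O_j=\frac{s_j}{Z}\le2.$$

**Two rounds.** First take $O(k\log k)$ uniform samples from each group. By a Chernoff bound, the resulting estimates $\tilde s_j\ge1/k$ are all within a factor two of $s_j$ with probability at least $0.99$.

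Next take $\lceil Ck^3\tilde s_j/\sum_l\tilde s_l\rceil$ fresh samples from group $j$. This costs $O(k^3)$ reads. On the preceding event, group $j$ receives at least $Ck^2s_j/(4Z)$ samples, each of variance at most $s_j$.

The new estimate $\widehat s_j$ thus has variance at most $4Z/(Ck^2)$. Independence gives the same bound for $\widehat Z=\sum_j\widehat s_j/k$. For large $C$, Chebyshev's inequality shows that $\widehat s_j/\widehat Z$ and $\ln\widehat Z$ are both accurate within $1/k$, with conditional probability at least $0.9$. The procedure is valid.

**One round.** If the read set is chosen in advance, the expected number $m_j$ of reads in group $j$ does not depend on the input. Set $t_i=0$ outside that group. Inside it, draw independent Bernoulli variables of mean either $1/2$ or $1/2+10/k$.

With probability at least $0.99$, $\bar t_j$ lies within $1/k$ of its mean. The map $O_j=(1/k+\bar t_j)/(1+\bar t_j/k)$ has derivative at least $0.9$. The two resulting output ranges are therefore separated by more than $2\varepsilon$.

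Validity forces the two transcript laws to have total variation distance at least $0.3$. By (18), their divergence is at most $Cm_j/k^2$. Pinsker's inequality gives $m_j\ge ck^2$, and summing over the $k^2$ groups proves the claim. □
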